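\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathsf{g}}

\begin{document}

\title{Counting Completions: A Short Proof of Greedy Delay Optimality in Storage Clouds with Exponential Downloads and High Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage cloud that keeps each file under an $(n,k)$ erasure code lets a user ask for more chunks than necessary and cancel the rest once $k$ have arrived. Chen et al.\ (2014) studied how $L$ downloading threads should be shared among queued read requests in such a system. Their main theorem assumes \textit{i.i.d.} exponential downloading times, instantaneous cancellation, and $n\ge L+k-1$. It says that the greedy scheme, which gives every thread to the oldest request, minimizes the average delay among all on-line schemes, for any arrival process independent of the downloading times.

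We give a short, self-contained proof under the same assumptions. When idle threads are kept busy with dummy downloads, the completions form a Poisson process whose law is the same for every scheme. One counting inequality bounds the queue length from below in terms of this process, and the greedy scheme meets the bound with equality. The proof needs no reduction to work-conserving schemes, no recursion for departure times, and no sorting or interchange of requests.
\end{abstract}

\section{INTRODUCTION}\label{intro}

Storage clouds use erasure codes to protect data against failures. With an $(n,k)$ maximum-distance-separable code, a file is stored as $n$ chunks, any $k$ of which determine it. The same redundancy can shorten reads. With a $(5,2)$ code and four threads, for example, a user can fetch four chunks of one file in parallel and stop after two. The user could instead give two threads to each of two files and cancel nothing. The first choice serves one request sooner, but makes the next one wait.

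Chen, Sun, Kozat, Huang, Sinha, Liang, Liu and Shroff \cite[Theorem 6.4]{chen} settled this tradeoff for $L$ threads, \textit{i.i.d.} exponential downloading times and $n\ge L+k-1$: it is optimal to give all threads to the oldest request. Their proof starts from a memorylessness lemma and then takes three steps.
\begin{enumerate}
\item Schemes that leave threads idle are discarded.
\item An induction along the recursion for chunk departure times shows that these times have the same joint law under all remaining schemes.
\item The request departure times of a competing scheme are sorted and compared with those of the greedy scheme.
\end{enumerate}
The first step is justified there by the remark that an idle thread could fetch an extra chunk. A full proof of it takes a further argument, because the extra chunk changes the history on which the scheme's later decisions depend.

This leads us to ask: \emph{can the greedy scheme be compared with an arbitrary scheme in a single step?} It can, by counting. If $A$ requests arrive during a time window and $M$ downloads finish in it, then at least $A-\lfloor M/k\rfloor$ requests are present at its end. For the greedy scheme this count is exact when the window is the current busy period.

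Our contributions are these:
\begin{itemize}
\item We turn this observation into a complete proof of the theorem, under its original assumptions and for every $k\ge1$. The counting inequality replaces all three steps above. It applies directly to competitors that idle, preempt, randomize, or know the future arrival times.
\item As a by-product, we show that in the same model every work-conserving scheme has at most $k$ times the optimal average delay. Here we require a fixed arrival sequence that is finite or has a positive rate below capacity. For such sequences this recovers the two companion results of \cite{chen}.
\end{itemize}

Section \ref{related} reviews earlier proofs and the origins of our tools, and Section \ref{system} sets up the model. The whole proof of the main theorem is in Section \ref{greedy}. Section \ref{wc} treats work-conserving schemes, and Section \ref{conclusion} concludes.

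\section{RELATED WORK}\label{related}

The effect of coding on queueing delay was analyzed in \cite{huang,joshi} and measured on Amazon S3 in \cite{liang}; see \cite{survey} for a survey. In \cite{koole}, full replication was shown to be optimal for new-worse-than-used service times. In \cite{shah}, sending each request to all servers was shown to be optimal for exponential service times, within a class of first-come-first-served policies and in a model where a request needs $k$ distinct servers.

Apart from \cite{chen}, the closest works are \cite{sun15,sun16}. In \cite[Theorem 1]{sun15}, the theorem was extended to files with different codes when preemption is allowed. That proof keeps steps 1) and 2), and replaces step 3) by the optimality of the shortest-remaining-processing-time rule \cite{schrage}. In \cite{sun16}, optimality and near optimality in stochastic order were obtained for general replication systems, through sample-path orderings and coupling lemmas that compare two policies. These works cover settings that we do not. Our aim is a simpler proof of the original theorem.

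The tools we use are classical. Dummy downloads are a form of uniformization \cite{lippman}. Writing a backlog as a maximum over time windows goes back to Reich \cite{reich} and Loynes \cite{loynes}, and the identity between total delay and integrated queue length underlies Little's law \cite{little}. Two ingredients come from \cite{chen} itself: $L$ busy threads finish chunks at rate $L\mu$, and each departure costs $k$ chunks. We prove the first for a system that never idles, and apply the second to every window $[s,t]$ rather than only to $[0,t]$. These two changes make the remaining steps unnecessary.

\section{SYSTEM MODEL}\label{system}

A dispatcher with $L$ threads serves read requests for files stored with a common $(n,k)$ code. A \emph{download} is an attempt to fetch one chunk for one request that is present. A thread works on at most one download at a time, and the threads serving a request work on distinct chunks that it still lacks. A request departs when it has $k$ chunks, and its other downloads are then terminated at no cost.

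A download finishes when the service it has received reaches its \emph{downloading time}. These times are \textit{i.i.d.} exponential with rate $\mu$.

\subsection{Problem Formulation}

Requests $1,2,\ldots$ arrive at times $0\le T_A^1\le T_A^2\le\cdots$, and the number $N_T$ of arrivals in $[0,T]$ is finite for each $T$. The arrival process is independent of the downloading times and does not depend on the scheme. It is otherwise arbitrary.

Under a scheme $\pi$, request $i$ departs at time $T_F^i\le\infty$. It is \emph{present} during $[T_A^i,T_F^i)$, and its delay is $D_i^\pi=T_F^i-T_A^i$. The average delay is
\begin{equation}\label{avg}
\E_\pi[D]=\limsup_{T\to\infty}\E\Big[\frac1{N_T}\sum_{i=1}^{N_T}D_i^\pi\Big],
\end{equation}
where an empty average is $0$. This is the criterion of \cite{chen}, except that we do not assume that the limit exists.

\begin{definition}
\textit{Delay-optimal scheme:} an on-line scheme that minimizes \eqref{avg} over all on-line schemes.
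\end{definition}

\subsection{Thread Allocation Schemes}

\begin{enumerate}
\item \textsf{On-line schemes}: Decisions may depend on the past, on an independent random seed, and on the arrival times, including future ones. They may not depend on the remaining time of an unfinished download. A scheme may leave threads idle, and may abandon, suspend or resume downloads. This class contains the on-line schemes of \cite{chen}.

\item \textsf{The greedy scheme} $\g$: Whenever a request is present, all $L$ threads serve the present request of smallest index. A thread that finishes a chunk starts another chunk of the same request, until that request departs. This is feasible when $n\ge L+k-1$, since a request holding at most $k-1$ chunks lacks at least $L$.
\end{enumerate}

\section{ANALYSIS of THE GREEDY SCHEME}\label{greedy}

Whenever a scheme leaves a thread idle, let that thread work on a private \emph{dummy} download, with its own independent exponential time of rate $\mu$. The dummy is suspended when the scheme needs the thread, and is replaced when it finishes. The scheme ignores the dummies, so no request is affected.

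\begin{definition}
\textit{Tick:} the completion of a download, real or dummy.
\end{definition}

\begin{lemma}\label{ticks}
Under any on-line scheme, and given the arrival times, the ticks form a Poisson process of rate $L\mu$.
\end{lemma}

\begin{IEEEproof}
Condition on the arrival times, the seed, and the history up to and including the $j$th tick (up to time $0$ if $j=0$). About each unfinished download, this reveals only that its time exceeds the service it has received. The remaining times are therefore independent exponentials of rate $\mu$.

Until the next tick, the threads follow a timetable that the conditioning determines. Over the next $x$ time units it gives each download $d$ some service $x_d$, and $\sum_d x_d=Lx$ because no thread idles. So the probability of no tick in that time is
\[
\prod_d e^{-\mu x_d}=e^{-L\mu x}.
\]
Simultaneous completions have probability zero, as the remaining times are independent and have densities. Hence the gaps between ticks are \textit{i.i.d.} exponential with rate $L\mu$.
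\end{IEEEproof}

We can now prove the main theorem of \cite{chen}.

\begin{theorem}\label{main}
Let $k\ge1$ and $n\ge L+k-1$, and let the downloading times be \textit{i.i.d.} exponential. For any fixed arrival times, any on-line scheme $\pi$ and any $N$, the first $N$ requests satisfy
\begin{equation}\label{finite}
\E\sum_{i=1}^N D_i^{\g}\;\le\;\E\sum_{i=1}^N D_i^\pi .
\end{equation}
Consequently, the greedy scheme is delay optimal for every arrival process independent of the downloading times.
\end{theorem}

\begin{IEEEproof}
Among requests $1,\ldots,N$, let $Q_\pi(t)$ be the number present at time $t$, and let $A(s,t)$ be the number that arrive in $[s,t]$. Later requests may receive service but are not counted. Let $M_\pi(s,t)$ be the number of all ticks in $(s,t]$. We claim that
\begin{equation}\label{key}
Q_\pi(t)\;\ge\;\max_{0\le s\le t}\Big\{A(s,t)-\Big\lfloor \frac{M_\pi(s,t)}{k}\Big\rfloor\Big\},
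\end{equation}
with equality when $\pi=\g$.

A request that arrives in $[s,t]$ and departs by time $t$ uses $k$ ticks in $(s,t]$, and no tick serves two requests. So at most $\lfloor M_\pi(s,t)/k\rfloor$ of the $A(s,t)$ requests have departed. This proves \eqref{key}.

If $Q_{\g}(t)=0$, equality holds because the term $s=t$ is nonnegative. Otherwise, let $[s,t]$ be the longest interval ending at $t$ on which $Q_{\g}>0$. Every counted request that arrived before $s$ has departed by time $s$. Throughout $[s,t]$, all $L$ threads serve the present request of smallest index, which is a counted one. The ticks in $(s,t]$ thus go to the $A(s,t)$ requests in order, $k$ at a time, and exactly $\lfloor M_{\g}(s,t)/k\rfloor$ of them have departed by time $t$. This gives equality.

By Lemma \ref{ticks}, the right side of \eqref{key} has the same law under every scheme. Hence $\E Q_{\g}(t)\le\E Q_\pi(t)$ for all $t$. Since $\sum_{i\le N}D_i^\pi=\int_0^\infty Q_\pi(t)\,dt$, integration gives \eqref{finite}. Finally, take $N=N_T$, divide by $N_T$, average over the arrival times, and let $T\to\infty$.
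\end{IEEEproof}

Table \ref{example} illustrates \eqref{key}. At $t=6$, the window starting at $s=0$ gives only $3-\lfloor6/2\rfloor=0$, because it includes ticks that came too early for request 3. The window starting at $s=5.5$ gives the exact value $1-\lfloor1/2\rfloor=1$.

\begin{table}[!t]
\caption{Two schemes on the same ticks, with $k=2$ and arrivals at times $0$, $0$ and $5.5$. A dash marks a dummy tick.}
\label{example}
\centering
\begin{tabular}{l|ccccccc}
Tick time $t$ & 1&2&3&4&5&6&7\\ \hline
Request served by $\g$ & 1&1&2&2&--&3&3\\
$Q_{\g}(t)$, equal to the bound & 2&1&1&0&0&1&0\\ \hline
Request served by $\pi$ & 1&2&--&1&2&3&3\\
$Q_\pi(t)$ & 2&2&2&1&0&1&0
\end{tabular}
\end{table}

The proof also compares distributions. The integral over $t$ of the right side of \eqref{key} has the same law under every scheme, so the greedy scheme minimizes $\sum_{i\le N}D_i^\pi$ in the usual stochastic order.

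\section{ANALYSIS of WORK-CONSERVING SCHEMES}\label{wc}

This section is not needed for Theorem \ref{main}. It applies the same count to the companion results of \cite{chen}, which say that work-conserving schemes are delay optimal for $k=1$ and throughput optimal for all $k$. Such a scheme may postpone an early request in favor of later ones. We control this effect by an explicit assumption on the arrivals.

\begin{definition}
\textit{Work-conserving scheme:} an on-line scheme that keeps all $L$ threads on real downloads whenever a request is present.
\end{definition}

\begin{theorem}\label{factor}
Let $n\ge L+k-1$, and let the downloading times be \textit{i.i.d.} exponential with rate $\mu$. Fix an arrival sequence that is finite or satisfies $N_T/T\to\lambda\in(0,L\mu/k)$. Then every work-conserving scheme $\pi$ satisfies
\[
\E_\pi[D]\le k\,\E_{\g}[D].
\]
For such arrivals, $\pi$ is therefore delay optimal if $k=1$, and for every $k$ it has finite average delay whenever some on-line scheme does.
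\end{theorem}

\begin{IEEEproof}
Let $Q_\pi$ and $A$ now count all requests. Inequality \eqref{key} and its equality case still hold, as one sees by taking $N=N_t$. Suppose that $Q_\pi(t)>0$, and let $s$ be the start of the current busy period of $\pi$. Every tick in $(s,t]$ delivers a chunk to one of the $A(s,t)$ requests, and each request still present needs at least one more chunk. So
\begin{equation}\label{upper}
Q_\pi(t)\le kA(s,t)-M_\pi(s,t).
\end{equation}
This is at most $k$ times the right side of \eqref{key}. By Lemma \ref{ticks}, $\E Q_\pi(t)\le k\,\E Q_{\g}(t)$, and integration settles the finite case.

In the infinite case, fix $\theta>1$, and let $p(t)$ be the probability that $Q_\pi>0$ throughout $[t/\theta,t]$. By \eqref{upper}, this event forces $M_\pi(s,t)<kA(s,t)$ for one of the $O(t)$ arrival times $s\le t/\theta$. Uniformly over these $s$, we have $kA(s,t)=k\lambda(t-s)+o(t)$ and $t-s\ge(1-1/\theta)t$, while $M_\pi(s,t)$ is Poisson with mean $L\mu(t-s)$. Since $k\lambda<L\mu$, the Chernoff and union bounds show that $p(t)$ decays exponentially.

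A request that arrived by time $T$ can be present at $t\ge\theta T$ only on this event. Therefore
\begin{align*}
\E\sum_{i\le N_T}D_i^\pi
&\le\int_0^{\theta T}\E Q_\pi(t)\,dt+N_T\int_{\theta T}^\infty p(t)\,dt\\
&\le k\,\E\sum_{i\le N_{\theta T}}D_i^{\g}+o(1).
\end{align*}
Divide by $N_T$, let $T\to\infty$ using $N_{\theta T}/N_T\to\theta$, and then let $\theta\downarrow1$. The last sentence of the theorem now follows from Theorem \ref{main}.
\end{IEEEproof}

\section{Conclusion}\label{conclusion}

For \textit{i.i.d.} exponential downloading times and $n\ge L+k-1$, the delay optimality of the greedy scheme follows from the Poisson law of the ticks and the single inequality \eqref{key}. Each of these assumptions has one role in that proof. Exponential times make the law of the ticks independent of the scheme, and the condition on $n$ lets the greedy scheme attain the bound. The bound itself holds without either assumption. We do not determine the optimal scheme when one of them fails; see \cite{sun15} for results in those cases.

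\end{document}
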